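# Worst-case complexity of the balancing principle for ℓ¹-TV image restoration

Claude

*Autonomous unpublished manuscript*

The balancing principle selects the regularization parameter of the ℓ¹-TV model by a monotone fixed point iteration, which typically settles after a few steps. It is shown that no comparable guarantee holds in the worst case. Fix a nonnegative rational blurring kernel whose marginal is symmetric with at least three nonzero entries, and a sufficiently large starting value. Then there are $n\times n$ images with $O(n)$ bits per pixel on which the exact iteration takes at least $2^{cn}$ steps, and computing its limit is NP-hard. Both results hold for isotropic and anisotropic total variation. For anisotropic denoising of binary images, the worst-case number of steps is of exact order $n^{4/3}$.

## 1. Introduction

In this work we study the cost of choosing the parameter $\alpha$ in the model

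$$(\mathcal P)\qquad \min_u\ \{\mathcal J_\alpha(u):=\varphi(u)+\alpha\psi(u)\},\qquad \varphi(u)=\|Ku-f\|_{\ell^1},\quad \psi(u)=\|\nabla u\|_{\ell^1},$$

which restores an image $f\in\mathbb R^{n\times n}$ degraded by a blur $K$ and by impulsive noise. Let $u_\alpha$ denote a minimizer. Clason, Jin and Kunisch [4] proposed to fix $\sigma>1$ and to solve the balancing equation

$$(1.1)\qquad (\sigma-1)\varphi(u_\alpha)=\alpha\psi(u_\alpha)$$

by the iteration

$$(1.2)\qquad \alpha_{k+1}=T(u_{\alpha_k}),\qquad T(u):=(\sigma-1)\frac{\varphi(u)}{\psi(u)}.$$

They proved that if $\alpha_1<\alpha_0$, the sequence decreases to a limit $\alpha_\infty$ [4, Theorem 4.3]. In their experiments, five steps were usually enough. Ito, Jin and Takeuchi [8, 9] developed the rule for general nonsmooth functionals, with error estimates and fixed point algorithms. We are not aware of any bound on the number of steps for $(\mathcal P)$ in terms of the image size.

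Exponentially long solution paths are known for parametric linear programs [13], support vector machines [7] and the Lasso [11]. These examples choose the matrix adversarially, whereas the path of one-dimensional weighted ℓ²-TV denoising has polynomial length [2]. Moreover, a long path need not slow down (1.2), which can cross many breakpoints at once. The closest hardness results we know concern minimizing a product of two linear functions over a general polytope [12], and a monotone fixed point equation from scheduling [6]. The former is related because (1.1) is a stationarity condition for $\varphi\psi^{\sigma-1}$.

In this paper, the kernel and $\sigma$ are prescribed and only the image is chosen. For rational kernels satisfying the mild condition (1.3) below, and for every sufficiently large $\alpha_0$, we construct images on which (1.2) takes at least $2^{cn}$ steps. We then show that it is NP-hard to distinguish $\alpha_\infty\ge\alpha_0-1$ from $\alpha_\infty\le C_*$, where $C_*$ does not depend on $\alpha_0$. Unless P = NP, no acceleration of (1.2) can therefore find its limit in polynomial time. These results concern exact arithmetic and data whose bit depth grows with $n$. For anisotropic denoising we prove a polynomial bound, which is sharp for binary images.

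The paper is arranged as follows. Section 2 constructs images whose minimizers are known explicitly on an interval of parameters. Section 3 shows that on these images, (1.2) iterates a prescribed step function. The lower bounds for deblurring follow in Section 4, and Section 5 treats denoising.

### Notation

Images are periodic, $\nabla$ is the forward difference gradient, and $\operatorname{div}=-\nabla^*$. The pointwise norm in $\psi$ is the Euclidean norm (isotropic case) or the 1-norm (anisotropic case). Outside Section 5, either may be used, and

$$(Ku)(i,j)=\sum_{a=0}^{w-1}\sum_{a'}\kappa(a,a')\,u(i+a,j+a').$$

Here $\kappa$ is finitely supported, nonnegative and rational, with sum 1. Centering the kernel only translates the data. We assume that the marginal $\kappa_a=\sum_{a'}\kappa(a,a')$ satisfies

$$(1.3)\qquad 0<\kappa_0<\tfrac12,\qquad 0<\kappa_{w-1}\le\tfrac12 .$$

This holds whenever the marginal is symmetric with at least three nonzero entries. Examples are the averaging filters of width at least 3 and the Gaussian filters of [4] with weights rounded to rationals.

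The numbers $\sigma$ and $\alpha_0$ are fixed rationals, and $\gamma=\sigma-1$. Generic constants may depend on $\kappa$, $\sigma$ and $\alpha_0$.

Any minimizer may be used in (1.2), and $\alpha$ solves (1.1) if it does so for some minimizer. We consider runs with $\alpha_1<\alpha_0$. A run stops if $\alpha_{k+1}\in\{0,\alpha_k\}$, and a *step* is an index $k$ with $\alpha_{k+1}<\alpha_k$.

The function $F(\alpha)=\min\mathcal J_\alpha$ is concave, with supergradient $\psi(u_\alpha)$. Hence $\varphi(u_\alpha)$ and $\psi(u_\alpha)$ are constant on every open interval where $F$ is affine. By [4, Lemma 4.1], $\varphi(u_\alpha)$ is nondecreasing and $\psi(u_\alpha)$ is nonincreasing in $\alpha$. Thus, for all choices of minimizers,

$$(1.4)\qquad T(u_\alpha)\le T(u_{\alpha'})\qquad\text{if }\alpha<\alpha'\text{ and }\psi(u_{\alpha'})>0 .$$

## 2. Construction of images

Our minimizers consist of flat stripes. Across each edge, the dual variable is transformed by a piecewise linear map, while the gray values are determined in the opposite direction. We first describe this mechanism abstractly.

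### 2.1. Programs

Set $\Theta_j=\sum_{a\le j}\kappa_a$ and $V(j)=\sum_a\kappa_a|j-a|$ for $j\in\mathbb Z$. Since $V(j+1)-V(j)=2\Theta_j-1$, the minimum $d\le w$ of $V$ is attained exactly for $j_-\le j\le j_+$, where

$$j_-=\min\{j:\Theta_j\ge\tfrac12\},\qquad j_+=\min\{j:\Theta_j>\tfrac12\}.$$

By (1.3), we have $1\le j_-\le w-2$ and $\theta:=\Theta_{j_-}\in[\frac12,1)$. Define

$$s=\frac{1-\theta}{\theta}\in(0,1],\qquad r=\frac{1-\kappa_0}{\kappa_0}>1,\qquad \xi=\frac{s}{1+2s}\le\frac13 .$$

Let $R$ be an odd power of $r$ with $R\ge\max\{r^2,2/(s\xi)\}$, and put

$$\lambda=\frac1{Rs}\le\frac\xi2,\qquad B=2rR,\qquad \mathcal C=\{0,\pm1,-\tfrac12,-\tfrac34,\pm\xi,\xi-1,-s\xi,R,rR\}.$$

A *program* is a finite list of instructions, each of which maps a state $t\in\mathbb R$ to a new state $t'$. Its *response* is a function on $\mathbb R$, defined recursively. The empty program has response 0. Prepending an instruction to a program with response $y$ gives the following response $x$.

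| Instruction | New state $t'$ | Response $x(t)$ |
|---|---|---|
| shift$(c)$, $c\in\mathcal C$ | $t+c$ | $y(t')$ |
| max | $\max(t,0)$ | $y(t')$ |
| min | $\min(t,0)$ | $y(t')$ |
| lever | $-rt$ | $Y+r(Y-y(t'))$, where $Y=\sup y$ |
| fold$(b)$, $b\ge0$ rational | $\max(t,-st)$ | $y(t')$ if $t\ge0$; $\ y(0)+b+s(y(0)-y(t'))$ if $t<0$ |

The *height* of a program is the largest value of the response of any of its suffixes. A program is *admissible* if, for every input $|t|\le R$, all states lie in $[-B,B]$ and every lever receives a nonnegative state. An admissible program with response $x$ is said to *realize* the measure $-dx$.

**Lemma 2.1.** *Responses are nonnegative, nonincreasing step functions. In the notation of the table, the following hold.*

1. *$x(t)\ge y(t')$.*
2. *For max, min and fold, assume that $-dy$ has no atom at 0. Then $-dx$ arises by placing each atom of $-dy$ at all its preimages under $t\mapsto t'$, with its mass multiplied by the absolute slope there. In addition, fold$(b)$ creates the atom $b\delta_0$.*
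3. *Multiplying all fold weights by a positive rational multiplies the response and the height by that number.*
4. *Shift, max and min do not raise the height $H$. A lever raises it by at most $r$ times the mass of $-dy$, hence by at most $rH$. The instruction fold$(b)$ raises it by at most $H+b$.*

*Proof.* All claims follow from the table by induction on the length. For a fold and $t<0$, note that $t'>0$ is a decreasing function of $t$, and that $x(t)\ge y(0)\ge y(t')$. ∎

Responses can be evaluated in polynomial time. One stores $y(0)$ and $y(\pm\infty)$ for each suffix in turn, and every evaluation then follows a single trajectory of states. Apart from a common denominator of the fold weights, each instruction adds only a fixed factor to the denominators.

We use two abbreviations. *Multiplication by $-r$* is the list shift$(R)$, lever, shift$(rR)$, which is admissible. For $z_1<z_2$ in $\{0,\xi,1\}$, *clipping to $[z_1,z_2]$* is the list shift$(-z_1)$, max, shift$(z_1)$, shift$(-z_2)$, min, shift$(z_2)$.

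### 2.2. Minimizers

Let $g\in(0,1]$ be the least value of $V(j)-d$ for $j\notin[j_-,j_+]$, and let $\eta=g/B$. Choose an even integer $M\ge8/\eta$ with $\eta\,\mathcal C\subset\frac2M\mathbb Z$, and set

$$\ell=2M+2w,\qquad \alpha_*=2\sigma\ell+2,\qquad C_*=2\gamma\ell .$$

These constants depend only on $\kappa$ and $\sigma$. Given $\alpha_0\ge\alpha_*$, choose $\bar\alpha\in\frac1M\mathbb Z-d$ with $\eta/4\le\alpha_0-\bar\alpha<\eta/2$, and write

$$\alpha(t)=\bar\alpha+\eta t/2,\qquad t\in[-1,1].$$

Then $\alpha(t)\ge2\ell$, and $\alpha_0$ corresponds to some $t\in[\frac12,1)$. A *row* is a line $i=\text{const}$, and a *band* is a set of consecutive rows. The proof of the next result, which constructs a dual solution explicitly, is deferred to Appendix A.

**Theorem 2.2.** *Let admissible programs with responses $x_1,\dots,x_N$ and a rational $H_0\ge0$ be given. There is an image $f\ge0$, made up of one band of $O(1+\text{length})$ rows for each program and an extra band of $O(1)$ rows, such that for every $t\in[-1,1]$ the functional $\mathcal J_{\alpha(t)}$ has a minimizer $u^t$ with the following properties.*

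1. *$\psi(u^t)/n=2H_0+2\sum_i x_i(t)$.*
2. *The residual $Ku^t-f$ vanishes on the extra band. On the band of a program, it is bounded in modulus by the height, and its contribution to $\varphi(u^t)/n$ depends only on that program and on $t$.*
3. *For the program consisting only of fold$(b)$, this contribution is at most $3\ell b$ if $t<0$. If $t\ge0$, it equals $A_0b$ for a rational constant $A_0>0$.*

*The images $f$ and $u^0$ can be computed in polynomial time.*

## 3. Reduction of the parameter iteration

We now compress a realizable measure into a short interval of parameters, on which the quotient $T$ is almost linear in $(\varphi,\psi)$.

**Theorem 3.1.** *Let $\nu$ be a measure on $(0,1)$ of mass at most 1 which is a sum of $N$ measures, each realized by a program of length at most $l\ge1$ and height at most $H\ge1$. Let $G(\tau)=\nu((0,\tau])$, and let $\varepsilon$ be rational with $0<|\varepsilon|\le1$. One can construct in polynomial time a number $h\in(0,|\varepsilon|/2]$ and an image $f\in[0,1]^{n\times n}$ with*

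$$n=O\big(N(l+\log(2NH/|\varepsilon|))\big)$$

*such that the following holds. For $0<\alpha\le\alpha_0$ and any minimizer $u_\alpha$, define $\tau$ and $\tau^+$ by*

$$\alpha=\bar\alpha+\eta h\tau/2,\qquad T(u_\alpha)=\bar\alpha+\eta h\tau^+/2 .$$

*Then $\alpha_0$ corresponds to some $\tau_0\ge1$, and*

$$(3.1)\qquad \tau^+\le G(\tau)-\varepsilon+h\qquad\text{if }\tau\ge0,$$

$$(3.2)\qquad \tau^+\ge G(\tau-)-\varepsilon-h\qquad\text{if }\tau>0,$$

$$(3.3)\qquad T(u_\alpha)\le C_*\qquad\text{if }\tau<0.$$

*Moreover, $\tau^+$ is constant on each open subinterval of $(0,\tau_0)$ containing no atom of $\nu$.*

*Proof.* Let $h=r^{-2L}$, with $L$ to be chosen. To each program, prepend $L$ copies of the list "clip to $[0,1]$, multiply twice by $-r$". Then multiply all fold weights by $h$. The new programs are admissible because $r^2\le R$. By Lemma 2.1, each atom at $z$ moves to $hz$ and keeps its mass, and the heights are at most

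$$h\Big(H+\sum_{i=1}^{2L}r^i\Big)\le hH+\frac r{r-1}.$$

If $hH\le1$, their bands therefore contribute at most $S=CN(l+L)$ to each of $\varphi(u^t)/n$ and $\psi(u^t)/n$. Put

$$\psi_0=\frac{4\sigma\bar\alpha}{\eta h},\qquad \varphi_0=\frac{\bar\alpha(\psi_0-2\sigma\varepsilon)}{\gamma}.$$

Take the least $L$ for which $h\le\min\{1/H,|\varepsilon|/2\}$ and $S+4\le\min\{\varphi_0,\psi_0\}$. Then $L=O(\log(2NlH/|\varepsilon|))$ and $\tau_0\ge1/(2h)\ge1$.

Apply Theorem 2.2 to the new programs together with the program fold$(b)$. Choose $b\ge0$ and $H_0\ge0$ such that $\varphi(u^0)=n\varphi_0$ and $\psi(u^0)=n\psi_0$.

Let $t=h\tau\in(0,1]$, where $\tau$ is not an atom of $\nu$. Then $\psi(u^t)/n=\psi_0-2G(\tau)$. Since $F'=\psi$ almost everywhere and $\varphi=F-\alpha\psi$, integration by parts gives

$$\varphi(u^t)/n=\varphi_0+2\bar\alpha G(\tau)+\eta hE,\qquad E=\int_{(0,\tau]}z\,d\nu(z)\in[0,1].$$

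Inserting both expressions into $T$, we find for the minimizer $u^t$ that

$$\tau^+=\frac{\psi_0(G(\tau)-\varepsilon)+2\gamma E}{\psi_0-2G(\tau)},\qquad |\tau^+-G(\tau)+\varepsilon|\le\frac{4+2\gamma}{\psi_0-2}\le\frac{8\sigma}{\psi_0}\le h .$$

By (1.4), taking one-sided limits yields (3.1) and (3.2) for all minimizers. The last assertion holds because $F$ is affine between atoms.

For $t<0$, we have $\psi(u^t)/n=\psi_0+2b$, and hence

$$T(u^t)\le\gamma\,\frac{S+3\ell b}{\psi_0+2b}\le 2\gamma\ell=C_* .$$

Together with (1.4), this proves (3.3). Finally, dividing $f$ by its largest entry does not change the iteration. ∎

## 4. Lower bounds for deblurring

### 4.1. Self-similar step functions

We need step functions that touch the diagonal exponentially often. Define

$$\iota_0(\tau)=\lambda\tau,\qquad \iota_*(\tau)=1-\xi-\lambda\tau/s,\qquad \iota_1(\tau)=1-\xi+\lambda\tau .$$

Since $\lambda\le\xi/2$ and $1-2\xi=\xi/s$, these maps send $(0,1)$ into $(0,\xi)$, $(\xi,1-\xi)$ and $(1-\xi,1)$, respectively. Let $S_0\nu$, $S_*\nu$ and $S_1\nu$ be the images of a measure $\nu$ under these maps, multiplied by $\lambda$, $s\lambda$ and $\lambda$, respectively.

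The next lemma uses repeated folding, a device familiar from [1]. Its forward, backward, forward pattern also appears in the Lasso paths of [11].

**Lemma 4.1.** *Let a measure $\nu$ on $(0,1)$ be realized with height $H$, and let $b\in[0,1]$ be rational. Then each of*

$$(S_0+S_*+S_1)\nu+b\delta_{1-\xi},\qquad S_0\nu,\qquad (S_*+S_1)\nu$$

*is realized with $O(1)$ more instructions and height at most $C(H+1)$.*

*Proof.* Prepend the list

> clip to $[0,1]$, shift$(\xi-1)$, fold$(b/\lambda^2)$, shift$(-\xi)$, fold$(0)$, shift$(-s\xi)$, multiply by $-R$.

The last item is an odd number of multiplications by $-r$. Using $s=(1+2s)\xi$, we see that the list maps $t\in[0,1]$ to $RZ(t)$, where

$$Z(t)=\begin{cases}st,&0\le t\le\xi,\\ s^2(1-\xi-t),&\xi\le t\le1-\xi,\\ s(t-1+\xi),&1-\xi\le t\le1.\end{cases}$$

As $0\le RZ\le R$, the program is admissible. The preimages of $\tau\in(0,1)$ are $\iota_0(\tau)$, $\iota_*(\tau)$ and $\iota_1(\tau)$, with absolute slopes $1/\lambda$, $s/\lambda$ and $1/\lambda$. The points $0,\xi,1-\xi,1$ are mapped to 0 or to $Rs\xi\ge2$, where $\nu$ has no atom. Thus Lemma 2.1 applies, and multiplying all fold weights by $\lambda^2$ gives the first measure. For the other two, take $b=0$ and clip to $[0,\xi]$ or $[\xi,1]$ instead. ∎

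Fix $m\ge1$ and a rational $\mu\in[0,1]$, and set

$$\mu_0=\mu,\qquad \mu_{j+1}=1-\xi+\lambda\mu_j,\qquad b_j=1-\xi-(1+s)\lambda\mu_j .$$

Then $\mu_j,b_j\in[0,1]$. Suppose that every word $\omega\in\{0,*,1\}^m$ carries a measure $\nu_\omega$ on $(0,1)$ of mass $\mu$. For $j=0,\dots,m-1$ and words $\omega$ of length $m-j-1$, define

$$(4.1)\qquad \nu_\omega=S_0\nu_{\omega0}+S_*\nu_{\omega*}+S_1\nu_{\omega1}+b_j\delta_{1-\xi}.$$

This measure has mass $\mu_{j+1}$. Let $G_\omega$ be the distribution function of $\nu_\omega$, and omit the subscript for the empty word. For $e\in\{0,1\}^m$, put $\iota_e=\iota_{e_1}\circ\dots\circ\iota_{e_m}$. The $2^m$ intervals $I_e=\iota_e([0,1])\subset[0,1)$ are disjoint and have length $\lambda^m$.

**Lemma 4.2.** *For $e\in\{0,1\}^m$ and $\tau\in[0,1]$, we have $G(\iota_e(\tau))=\iota_e(G_e(\tau))$. For $\tau\ge0$ outside all intervals $I_e$, we have $G(\tau)\le\tau$.*

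*Proof.* In (4.1), the choice of $b_j$ gives $G_\omega(1-\xi)=1-\xi$. Hence $G_\omega\circ\iota_0=\iota_0\circ G_{\omega0}$ and $G_\omega\circ\iota_1=\iota_1\circ G_{\omega1}$ on $[0,1]$.

Elsewhere $G_\omega(\tau)\le\tau$. Indeed, $G_\omega\le\lambda$ on $(\lambda,\xi]$, $G_\omega\le(1+s)\lambda\le\xi$ on $(\xi,1-\xi)$, and the total mass is at most $1-\xi+\lambda$. Since $\iota_0$ and $\iota_1$ are increasing, both claims follow by induction. ∎

### 4.2. Number of steps

**Theorem 4.3.** *Assume (1.3) and $\alpha_0\ge\alpha_*$. There is $c>0$ such that for infinitely many $n$ there is an image $f\in[0,1]^{n\times n}$, with rational entries of $O(n)$ bits, on which $\alpha_1<\alpha_0$ and every run of (1.2) takes at least $2^{cn}$ steps. There are also images of this kind for which (1.1) has at least $2^{cn}$ solutions.*

*Proof.* Take $\mu=0$. By Lemma 4.1, $\nu$ is realized by one program of length $O(m)$ and height $2^{O(m)}$. By Lemma 4.2, $G(\tau)\le\tau$ for all $\tau\ge0$, and on $I_e$ the function $G$ equals the left endpoint of $I_e$. Denote these endpoints by $z_1>\dots>z_{2^m}=0$. Consecutive ones differ by more than $\lambda^m$.

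Apply Theorem 3.1 with $\varepsilon=\lambda^m/2$. Then $m\le n=O(m)$, and all numbers in the construction have $O(m)$ bits. Let $\tau_k$ correspond to $\alpha_k$. If $\tau_k>z_i$ with $i<2^m$, then (3.2) gives

$$\tau_{k+1}\ge z_i-\tfrac34\lambda^m>z_{i+1}.$$

Since $\tau_0>z_1$, it follows that $\tau_k>0$ for all $k<2^m$. By (3.1), $\tau_{k+1}\le\tau_k-\varepsilon/2$ for each such $k$. Thus there are at least $2^m$ steps.

For the second claim, take $\varepsilon=-\lambda^m/2$. On the interior of the interval with left endpoint $z_i$, the value $\tau^+$ is constant and lies in $[z_i+\frac14\lambda^m,z_i+\frac34\lambda^m]$. This value is therefore a fixed point, and each interval yields a solution of (1.1). ∎

### 4.3. Hardness of the limit

The next result applies to every algorithm for computing $\alpha_\infty$.

**Theorem 4.4.** *Assume (1.3) and $\alpha_0\ge\alpha_*$. For rational images $f\in[0,1]^{n\times n}$ with $\alpha_1<\alpha_0$, it is NP-hard to distinguish between the following cases.*

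1. *Every run of (1.2) stops at a solution $\alpha_\infty\ge\alpha_0-1$ of (1.1).*
2. *Every run has $\alpha_\infty\le C_*$, and (1.1) has no solution in $(C_*,\alpha_0]$.*

*Proof.* We reduce from 3-SAT. Consider a formula with $m$ variables and $J$ clauses, each containing three distinct variables. A word $\omega\in\{0,*,1\}^m$ encodes the assignment in which variable $i$ is false exactly if $\omega_i=0$. Let $\pi(\omega)$ be the fraction of clauses it satisfies, and set

$$\mu=\frac12+\frac1{4J},\qquad \nu_\omega=\mu\pi(\omega)\,\delta_{1/2}+\mu(1-\pi(\omega))\,\delta_{3/4}.$$

We first realize the measure $\nu$ given by (4.1). By linearity,

$$\nu=\nu^0+\sum_{\omega\in\{0,*,1\}^m} S_{\omega_1}\cdots S_{\omega_m}\nu_\omega ,$$

where $\nu^0$ results from (4.1) with the same $b_j$ and zero initial measures. Lemma 4.1 realizes $\nu^0$.

Each clause contributes $(\mu/J)\delta_z$ to $\nu_\omega$, with $z=\frac12$ if it is satisfied and $z=\frac34$ otherwise. This atom is realized by shift$(-z)$, fold$(\mu/J)$. For a given clause, split the words into eight classes according to the truth values of its variables. On each class, $z$ is constant. The sum of $S_{\omega_1}\cdots S_{\omega_m}$ over a class is a product of $m$ factors, each equal to $S_0$, $S_*+S_1$ or $S_0+S_*+S_1$. By Lemma 4.1, $\nu$ is therefore a sum of $8J+1$ measures realized with length $O(m)$ and height $2^{O(m)}$.

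Theorem 3.1 with $\varepsilon=\lambda^m/(8J)$ now produces $f$ in polynomial time. Since $G\le1\le\tau_0$, inequality (3.1) gives $\alpha_1<\alpha_0$.

Suppose that $e\in\{0,1\}^m$ satisfies the formula, and let $z=\iota_e(\frac12)$. Lemma 4.2 gives $G(z)=\iota_e(\mu)=z+2\varepsilon$. By (3.2), $\tau_k>z$ implies $\tau_{k+1}>z$. Hence all iterates exceed $\bar\alpha\ge\alpha_0-1$. They are nonincreasing, and $\tau^+$ is constant between the finitely many atoms, so the run stops at a solution. This is case 1.

Suppose that the formula is unsatisfiable. Then $\mu\pi(e)\le\mu(1-1/J)<\frac12$ and $\mu\le\frac34$, so $G_e(\tau)\le\tau$ for every $e$. By Lemma 4.2 and (3.1), $\tau^+\le\tau-\varepsilon/2$ on $[0,\tau_0]$. Thus (1.1) has no solution in $[\bar\alpha,\alpha_0]$, and every run eventually falls below $\bar\alpha$. Case 2 now follows from (3.3). ∎

Since $C_*$ is independent of $\alpha_0$, approximating $\alpha_\infty$ within a given factor $\rho\ge1$ is NP-hard for every fixed $\alpha_0\ge\alpha_*$ with $\alpha_0>1+\rho^2C_*$.

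## 5. Sharp bounds for denoising

In this section, $K=I$ and the total variation is anisotropic. If $f$ takes the values $f_1<\dots<f_L$, the level set decomposition [3, 5] states that

$$(5.1)\qquad F(\alpha)=\sum_{i=1}^{L-1}(f_{i+1}-f_i)\min_E\big\{|E\,\triangle\,\{f>f_i\}|+\alpha\psi(1_E)\big\},$$

where $E$ ranges over sets of pixels. In particular, binary data admit a binary minimizer. The upper bound follows from Jarník's counting argument for convex lattice polygons [10].

**Theorem 5.1.** *If $f$ takes $L$ values, then (1.2) takes at most $4(3Ln^2)^{2/3}+1$ steps.*

*Proof.* Each minimum in (5.1) is a lower envelope of lines with integer intercepts in $[0,n^2]$ and integer slopes in $[0,2n^2]$. At a positive breakpoint $a/b$ in lowest terms, the intercept rises by at least $a$ and the slope falls by at least $b$. Hence the sum of $a+b$ over the positive breakpoints of $F$ is at most $S=3Ln^2$.

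At most $S^{2/3}$ breakpoints have $a+b\le S^{1/3}$, and at most $S^{2/3}$ have $a+b>S^{1/3}$. If $\alpha_k$ and $\alpha_{k+1}$ lie in the same open interval between breakpoints, then $\alpha_{k+2}=\alpha_{k+1}$. So at most one step starts in each interval, and at most one starts at each breakpoint. ∎

For the lower bound, we need small shapes that disappear at a prescribed parameter. Let $l\ge1$ and $v\ge0$ be integers with

$$\beta:=\frac{3l-2v}{2l+6}\ge\frac12 .$$

Put $\rho=\frac32-\beta\in(0,1]$, so that $\rho l=v+3\beta$. A *bar with threshold $\beta$* is a $3\times l$ rectangle of ones in which the middle pixels of $v$ columns are set to zero. These holes are placed so that the first $i$ columns contain $\min(v,\lfloor\rho i\rfloor)$ of them.

**Lemma 5.2.** *Let $f$ consist of bars and isolated ones on a zero background. Suppose that their bounding rectangles, enlarged by two pixels on each side, are disjoint. Then for $\frac12\le\alpha\le2$, the indicator of the full rectangles of all bars with $\beta>\alpha$ minimizes $\mathcal J_\alpha$.*

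*Proof.* Let $u$ be a binary minimizer. For an edge leaving a bounding rectangle, let $u_0$ be the inner value and $u_1,u_2$ the next two values on the same line. Then

$$\alpha u_0\le\alpha|u_0-u_1|+\alpha|u_1-u_2|+u_1+u_2 .$$

Different edges involve different terms of $\mathcal J_\alpha$ on the right. We may therefore set $u=0$ outside the rectangles and treat each rectangle separately. Isolated ones are removed because $4\alpha>1$.

For a bar, measure costs relative to $u=0$. The vertical edges and fidelity terms of a full column cost $2\alpha-3$, or $2\alpha-1$ if it has a hole. A nonempty column with mean $\bar u$ costs at least $2\alpha-3\bar u$ or $2\alpha-1$, respectively. In both cases, this is at least $\bar u$ times the cost of the full column. The cost of $u$ is thus at least the average cost of the three images obtained by copying one row of the bar to the other two. So we may assume that every column is full or empty. The cost is then

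$$(2\alpha-3)\,\#\{\text{full columns}\}+2\,\#\{\text{holes in them}\}+6\alpha\,\#\{\text{runs of full columns}\}.$$

Any $i$ consecutive columns contain at most $\rho i+1$ holes. The first $i$ columns contain at most $\rho i$, and so do the last $i$, because $v=\rho l-3\beta\le\rho l-1$.

For $\alpha\le\beta$ we have $2\alpha-3\le-2\rho$. Filling a gap between runs, or extending an outermost run to the end of the bar, then does not raise the cost. The best nonempty choice is therefore the full rectangle, with cost $(\alpha-\beta)(2l+6)\le0$. At $\alpha=\beta$ all costs are nonnegative, and they do not decrease with $\alpha$. Hence $u=0$ is optimal for $\alpha\ge\beta$. ∎

**Theorem 5.3.** *Let $\sigma>1$ and $\alpha_0=1$. There is $c>0$ such that for all large $n$ there is a binary $n\times n$ image on which (1.2) begins with at least $cn^{4/3}$ steps inside $[\frac12,1]$, each of size at least $cn^{-4/3}$.*

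*Proof.* For large $D$, let $\beta_1>\dots>\beta_m$ be the reduced fractions in $[\frac34,\frac9{10}]$ with odd denominator at most $D$. They are at least $D^{-2}$ apart. Also $m\ge cD^2$: there are $(\frac3{80}+o(1))D^2$ such fractions if reducedness is not required, and the proportion that can be reduced is at most $\sum_{p\ge3}p^{-2}+o(1)<1$.

The fraction $a/b$ is the threshold of the bar with $l=3b-3$ and $v=\frac32l-3a$. Here $v$ is a nonnegative integer, since $b\ge5$ is odd. When $\alpha$ falls below $a/b$, this bar changes $(\varphi,\psi)$ by $(-6a,6b)$. It contains at most $9b\le12a$ ones.

Start with $\lceil\sigma D^3\rceil$ bars having $l=8$ and $v=0$. Their threshold is $12/11$ and their total perimeter is $\psi_0\ge22\sigma D^3$. Let $\varphi_0$ be the largest integer with $\gamma\varphi_0/\psi_0<\beta_1$.

For $i=1,\dots,m-1$, add bars with threshold $\beta_i=a/b$ one at a time. Starting from $(\varphi_{i-1},\psi_{i-1})$, add $(-6a,6b)$ for each bar, until $\gamma\varphi/\psi<\beta_{i+1}$. Call the resulting pair $(\varphi_i,\psi_i)$. One bar lowers the quotient by at most $6\sigma D/\psi_0\le D^{-2}/2$. Hence

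$$(5.2)\qquad \beta_{i+1}-\tfrac12D^{-2}\le\gamma\varphi_i/\psi_i<\beta_{i+1},\qquad 0\le i<m .$$

All these quotients lie in $(\frac12,1)$ and $\psi_i$ increases, so $\varphi_{m-1}\ge\varphi_0/2$. The added bars therefore contain at most $2(\varphi_0-\varphi_{m-1})\le\varphi_0$ ones. Add isolated ones to bring this count to $\varphi_0$.

By Lemma 5.2, $(\varphi,\psi)$ equals $(\varphi_0,\psi_0)$ for $\alpha\in(\beta_1,12/11)$, and equals $(\varphi_i,\psi_i)$ for $\alpha\in(\beta_{i+1},\beta_i)$. By (5.2) and induction, $\beta_k-\frac12D^{-2}\le\alpha_k<\beta_k$ for $1\le k\le m$. This gives $m$ steps of size at least $D^{-2}/2$.

The enlarged rectangles have height at most 7, width $O(D)$ and total width $O(D^3)$. They fit into a square of side $CD^{3/2}$, so we may take $D=\lfloor(n/C)^{2/3}\rfloor$. ∎

**Remark 5.4.** *If the iteration is stopped once the relative change falls below $\epsilon$, it makes $O(1/\epsilon)$ steps inside $[\frac12,1]$. Theorem 5.3 shows that this trivial bound is attained, up to a constant, by binary images with $n=O(\epsilon^{-3/4})$.*

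## 6. Conclusion

For anisotropic denoising, the convergence theorem of [4] can be strengthened to a polynomial bound on the number of steps, of exact order $n^{4/3}$ for binary data. For rational blurs satisfying (1.3) and large starting values, no polynomial bound exists, and computing the selected parameter is NP-hard.

The deblurring examples require $\alpha_0\ge\alpha_*$, so they do not cover the choice $\alpha_0=1$ used in the experiments of [4]. They also use data of growing bit depth, and a fixed stopping tolerance would end their slow phase prematurely. The hardness concerns the solution that (1.2) selects, and the existence of a solution in a given interval. It does not prevent one from approximating some solution by bisection, given $\alpha<\alpha'$ with $T(u_\alpha)>\alpha$ and $T(u_{\alpha'})<\alpha'$. It would be interesting to know whether exponential behavior also occurs at bounded bit depth.

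## A. Proof of Theorem 2.2

Fix $t\in[-1,1]$ and write $\alpha=\alpha(t)$. The image $u=u^t$ will depend only on the row index $i$, so that $(Ku)_i=\sum_a\kappa_au_{i+a}$. The size $n$ will be a multiple of $M$. We construct a sequence $P$ that vanishes on the last row of every band, and set

$$\bar p_i=P_i-P_{i-1},\qquad Q_i=\sum_a\kappa_aP_{i-a}.$$

We call $\{i-w+1,\dots,i\}$ the *window* of $Q_i$.

On the band of a program of height $H$, we will have $0\le u\le H$. Also, $u$ will vanish on the first $w$ rows of every band. Thus $0\le Ku\le H$ on the band.

A row is *plain* if $f$ is constant on it. A *mixed row with mean* $\bar p_i\in\frac2M\mathbb Z\cap[-1,1]$ has $M$-periodic data, equal to 0 on $M(1+\bar p_i)/2$ pixels per period and to $H$ on the others.

**Optimality conditions.** We claim that $u$ is a minimizer if the following hold.

- (a) $|\bar p_i|\le1$, and $\bar p_i=\operatorname{sign}(Ku-f)_i$ on every plain row with nonzero residual.
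- (b) $|Q_i|\le\alpha$, and $Q_i=\alpha\operatorname{sign}(u_{i+1}-u_i)$ whenever $u_{i+1}\ne u_i$.
- (c) $|Q_i|\le\alpha-2M$ whenever the window of $Q_i$ contains a mixed row.

Indeed, let $p=\bar p$ on plain rows. On mixed rows, let $p=1$ at the pixels assigned the datum 0 and $p=-1$ at the others. Then $|p|\le1$ and $\langle p,Ku-f\rangle=\varphi(u)$.

The image $e=K^*(p-\bar p)$ satisfies $|e|\le2$. It is $M$-periodic with mean zero in $j$, and it vanishes except on the rows $i$ described in (c). Put

$$q(i,j)=\Big(Q_i,\ \sum_{j'=1}^{j}e(i,j')\Big).$$

Then $\operatorname{div}q=K^*p$. By (b) and (c), $|q|_\infty\le|q|_2\le\alpha$ pointwise and $\langle q,\nabla u\rangle=\alpha\psi(u)$. For either total variation and every $v$, we obtain

$$\mathcal J_\alpha(v)\ge\langle p,Kv-f\rangle+\langle q,\nabla v\rangle=-\langle p,f\rangle,$$

with equality at $v=u$. This proves the claim.

A plain row with $(f_i,\bar p_i)=(0,1)$ or $(H,-1)$ satisfies (a) automatically. We call such a row *passive*.

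The band of a program consists of a head, one cell per instruction, and a foot. Put

$$\Lambda=\ell-\alpha-d\le-\ell,\qquad N_0=\lceil\alpha_0\rceil+w+1\ge\alpha+d .$$

**The head.** Let $A=2\bar\alpha+2d-\ell$. This number lies in $\frac2M\mathbb Z$ and is at least $3\ell$. On rows with local indices $-N_0<i\le\lfloor A\rfloor$, set

$$f_i=0,\quad P_i=\max(0,\alpha+d+i)\quad(i\le0),\qquad\qquad f_i=H,\quad P_i=\alpha+d-i\quad(i\ge1).$$

Let $u_i=0$ for $i\le j_-$, and let $u_i$ be the response of the program at $t$ for $i>j_-$. The residual vanishes for $i\le1-w$, and the other rows are passive. At the upward jump, $Q_{j_-}=\alpha+d-V(j_-)=\alpha$.

The head ends with a mixed row of mean $\lfloor A\rfloor-A$, on which $P=\alpha+d-A=\Lambda+\eta t$.

**The cells.** Here $t$ and $t'$ denote the states before and after the current instruction, and $x,y$ are as in the table of Section 2.1. Each cell is entered with $(P,u)=(\Lambda+\eta t,x(t))$ and left with $(P,u)=(\Lambda+\eta t',y(t'))$. By admissibility, $|\eta t|,|\eta t'|\le g\le1$.

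*Shift$(c)$* is a single mixed row with mean $\eta c$.

*Max* is a passive row with $\bar p=1$, followed by a row with datum $y(0)$ and $\bar p=-1+\eta(t'-t)$. If $t<0$, the residual in the latter row is zero. If $t\ge0$, it is $y(t)-y(0)\le0$, and $\bar p=-1$.

*Min* is a row with datum $y(0)$ and $\bar p=1+\eta(t'-t)$, followed by a passive row with $\bar p=-1$. If $t>0$, the residual in the former row is zero. If $t\le0$, it is nonnegative, and $\bar p=1$.

In these three cells $u$ is constant. Moreover $Ku=u$ there, since the next jump is more than $w$ rows away.

*Lever and fold* occupy rows with local indices $-\ell<i\le\ell$. Take $(i_*,j_*)=(j_+,j_+)$ for a lever and $(i_*,j_*)=(0,j_-)$ for a fold. Set

$$P_i=-\alpha-d+|i|+\begin{cases}\eta t,&i<i_*,\\ \eta t',&i\ge i_*,\end{cases}\qquad u_i=\begin{cases}x(t),&i\le j_*,\\ y(t'),&i>j_*.\end{cases}$$

All rows except $i_*$ have $\bar p_i=\pm1$ and are made passive. If the window of $Q_j$ lies inside the cell, then

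$$Q_j+\alpha=V(j)-d+\eta D_j,\qquad D_j=\Theta_{j-i_*}t'+(1-\Theta_{j-i_*})t .$$

For $j\notin[j_-,j_+]$ this is nonnegative, because $|\eta D_j|\le g$. By Lemma 2.1, any jump is downward. We must therefore check (a) on row $i_*$, the inequality $D_j\ge0$ on $[j_-,j_+]$, and the equality $D_{j_*}=0$ if there is a jump.

For a lever, $t\ge0$. Hence $D_j=t\ge0$ for $j<j_+$, and $D_{j_+}=\kappa_0(t'+rt)=0$. Give row $i_*$ the datum $Y$. Then $(Ku)_{i_*}=\kappa_0(x(t)+ry(t'))=Y$. Since $j_+\ge1$, we have $\bar p_{i_*}=1+\eta(t'-t)\in[-1,1]$.

For fold$(b)$, $t'\ge t$, so $D_j$ is nondecreasing in $j$. Give row 0 the datum $y(0)+\theta b$, and note that $\bar p_0=-1+\eta(t'-t)\in[-1,1]$. If $t<0$, then

$$D_{j_-}=\theta(t'+st)=0,\qquad (Ku)_0=\theta(x(t)+sy(t'))=y(0)+\theta b .$$

If $t\ge0$, then $D_{j_-}=t\ge0$ and there is no jump. In this case $\bar p_0=-1$ and $(Ku)_0=y(t)\le y(0)+\theta b$.

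**The foot.** After the last cell, $u=0$. Append $N_0$ rows with datum 0, on which $P$ returns linearly to 0. The residual vanishes there, and $|\bar p|\le1$.

**The extra band.** On $6N_0$ rows, let $P$ interpolate linearly the values $0,\alpha,\alpha,-\alpha,-\alpha,0$ at the indices $0,N_0,2N_0,4N_0,5N_0,6N_0$. Let $u_i=H_0$ for $2N_0<i\le5N_0$ and $u_i=0$ otherwise, and set $f=Ku$. Append fewer than $M$ zero rows so that $M$ divides $n$. Conditions (a) and (b) hold inside this band.

**The remaining bounds on $Q$.** We have shown that $|\bar p|\le1$ everywhere. A window meeting two bands contains a zero of $P$, so there $|Q|\le w\le\alpha-2M$. Now consider a window inside the band of a program.

If it lies in the part of the head where $P_i=\alpha+d-|i|$, excluding the mixed row, then $Q_j=\alpha+d-V(j)\le\alpha$. Otherwise it contains a row with $P\le0$, and $Q\le w\le\alpha-2M$.

If it lies inside one lever or fold cell, then $Q\ge-\alpha$ was shown above. Otherwise it contains the last row of such a cell or a row outside all such cells. On that row $P\ge\Lambda-1$, so

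$$Q\ge\Lambda-w\ge-\alpha+\ell-2w=-\alpha+2M .$$

A window containing a mixed row falls under the second alternative in both cases. This proves (b) and (c), so $u^t$ is a minimizer.

**The stated properties.** The data do not depend on $t$. In each band, $u$ rises once from 0 and then decreases monotonically to 0, which gives property 1. Property 2 holds because $f$ and $Ku$ lie in $[0,H]$ and are $M$-periodic in $j$ on the band of a program.

For the program fold$(b)$, we have $H=b$. If $t\ge0$, then $u=0$ on its band, and the data are $b$ times a fixed nonzero rational pattern. If $t<0$, the residual vanishes on the foot and on the plain rows of the head with $i\le1-w$ or $i\ge w$. At most $2w+2\ell\le3\ell$ rows remain, and each contributes at most $b$. This gives property 3.

Finally, all entries of $f$ and $u^0$ are obtained from polynomially many evaluations of responses. ∎
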